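\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Exact Growth Rates of the $\ell_1$ Path at Fixed Condition Number, for Sparse Personalized Federated Learning and the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse personalized federated learning methods such as sFedHP prune the global model by tuning the weight of an $\ell_1$-type penalty. Their Moreau envelopes bound the condition number $\kappa$ of the smooth part of the objective. We determine how many supports the $d$-dimensional global model can visit as this weight varies, for strongly convex losses, exact $\ell_1$ penalties and a fixed client-side penalty. Fix $\kappa>1$ and let $\delta=(\kappa-1)/(\kappa+1)$. For least-squares losses with condition numbers polynomial in $d$, the worst case is $2^{(\delta^2+o(1))d}$, whatever the number of clients. The same expression gives the worst-case number of linear pieces of a Lasso path whose Gram matrix has condition number at most $\kappa$, compared with $(3^d+1)/2$ for unrestricted designs. When $\kappa$ depends on $d$, the Lasso worst case is polynomial exactly when $\kappa=1+O(\sqrt{\log d/d})$. For general strongly convex losses we determine the worst case within a factor $d+1$, and the exponent $\delta^2$ is replaced by the binary entropy of $\min\{\delta^2,1/2\}$.
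\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model on data that stay with the clients. Personalization addresses the differences between these clients, and sparsity shortens their messages. The method \texttt{sFedHP} of Liu, Wang, Shao and Li~\cite{sfedhp} combines both. It couples client, edge and cloud models through nested Moreau envelopes, and it penalizes the client and cloud models by a smoothed $\ell_1$ norm with weights $\gamma_1$ and $\gamma_2$.

For strongly convex losses, Theorem~1 of~\cite{sfedhp} shows that the objective is smooth and strongly convex, with constants set by the coupling parameters. The subsequent bounds involve the number of nonzero entries of the global model, and the experiments steer this number with the penalty weights. However, the analysis does not say how the support, or \emph{mask}, responds to those weights. One might hope that good conditioning makes the masks nested, or at least few enough to enumerate by path following.

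We determine how far conditioning can deliver such a guarantee. The answer is governed by $\delta^2d$, where $d$ is the dimension, $\kappa$ is the condition number bound of the envelopes and $\delta=(\kappa-1)/(\kappa+1)$.

\subsection{Main Contributions}
Our theorems concern the minimizers of the objective, with strongly convex losses, exact $\ell_1$ penalties, fixed $\gamma_1$ and varying $\gamma_2$. Remark~\ref{rem:smooth} treats the smoothed penalty.

(1) For least-squares losses with Hessians between $\mu I$ and $LI$, the global model has at most $2^{\delta^2d+O(\log d\,\log(\kappa dL/\mu))}$ sign patterns. This bound does not depend on $\gamma_1$ or on the number of clients. We construct instances with $L/\mu\le\kappa d$ and at least $2^{\delta^2d-2}$ masks.

(2) For the Lasso with Gram condition number at most $\kappa$, the largest number of linear pieces is $2^{\delta^2d+O(\log d\,\log(\kappa d))}$. It is polynomial in $d$ if and only if $\delta^2d=O(\log d)$.

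(3) For general strongly convex losses, the largest number of masks is $\sum_{i<\delta^2d}\binom di$ up to a factor $d+1$. When $\delta^2d=c$ is fixed, it is $\Theta(d^{\lceil c\rceil})$.

(4) The personalized models have no such protection. For every $\kappa>1$ and $\gamma_1>0$, they can visit $2^{d-1}$ masks.

\subsection{Organization and Main Notation}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:form} defines the problem. Section~\ref{sec:main} states the theorems and lemmas. Section~\ref{sec:cons} compares the bounds, and Section~\ref{sec:end} concludes. The Appendix contains the remaining proofs. Throughout, $d\ge2$, logarithms are binary, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes absolute constants.

\begin{center}
\begin{tabular}{lc}
\toprule
Definition & Notation\\
\midrule
Effective coupling & $\bar\lambda=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$\\
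Condition number & $\kappa=1+\bar\lambda/\mu$\\
Contraction factor & $\delta=(\kappa-1)/(\kappa+1)$\\
Size parameters & $k=\lceil\delta^2d\rceil,\ n=\delta^2d+2$\\
Positive part & $a_+=\max\{a,0\}$\\
Index set & $[t]=\{1,\dots,t\}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{sec:related}
Moreau envelopes were used for personalized FL in pFedMe~\cite{pfedme}. The hierarchy and the two sparsity penalties studied here come from~\cite{sfedhp}. These works analyze convergence at fixed hyperparameters.

The Lasso path is piecewise linear, and homotopy methods traverse it one piece at a time~\cite{osborne,lars}. No variable leaves the support under the positive cone condition~\cite{lars}, or when the inverse Gram matrix is diagonally dominant~\cite{duan}. Zhang and Huang~\cite{zh} bound the size of a single Lasso support through eigenvalue ratios. Our Lemma~\ref{lem:two} is a counting argument of a similar kind, applied to two points of the path.

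At the other extreme, G\"artner, Jaggi and Maria~\cite{gjm} constructed exponentially long paths for support vector machines. The closest work to ours is that of Mairal and Yu~\cite{my}, who proved that the unrestricted Lasso worst case is exactly $(3^d+1)/2$ pieces. Their construction appends columns of rapidly shrinking norm, so it is badly conditioned. Li and Singer~\cite{ls} obtained a polynomial bound after a random perturbation of the design. To our knowledge, the growth rate at a prescribed condition number was not known.

Our least-squares example builds on the exponential complementarity problems of Murty~\cite{murty} and Fathi~\cite{fathi}, written with the tent map as in~\cite{telgarsky}. We move such a problem arbitrarily close to the identity and embed it at the optimal cost in conditioning. The main new argument is the matching upper bound, a multiscale decomposition of the path.

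\section{The Sparsity Path of \texttt{sFedHP}}\label{sec:form}
\subsection{Problem Formulation}
There are $N$ edge servers with $J$ clients each. In the objective of~\cite{sfedhp}, a client model $\theta$ is tied to the global model $w$ by $\frac{\lambda_1}2\|\theta-\varphi\|^2+\frac{\lambda_2}2\|\varphi-w\|^2$, with one intermediate variable $\varphi$ per client. Minimizing over $\varphi$ leaves $\frac{\bar\lambda}2\|\theta-w\|^2$. With exact $\ell_1$ penalties, the global model is
\begin{align}
w(\gamma_2)&=\arg\min_w\ G(w)+\gamma_2\|w\|_1,\notag\\
G_{i,j}(w)&=\min_\theta\ \ell_{i,j}(\theta)+\gamma_1\|\theta\|_1+\tfrac{\bar\lambda}2\|\theta-w\|^2,\label{eq:env}
\end{align}
where $G=\frac1{NJ}\sum_{i,j}G_{i,j}$. The minimizer $\theta_{i,j}(w)$ in~\eqref{eq:env} is the personalized model.

We count the distinct supports (\emph{masks}) and sign vectors (\emph{patterns}) of $w(\gamma_2)$ over $\gamma_2>0$. There are at least as many patterns as masks.

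\begin{assumption}[Strong convexity]\label{as:sc}
Every $\ell_{i,j}:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}[Least squares]\label{as:ls}
Every $\ell_{i,j}$ is quadratic, with Hessian between $\mu I$ and $LI$.
\end{assumption}

\subsection{The Underlying $\ell_1$ Path}
For a smooth strongly convex $f$ and $\gamma\ge0$, let
\[
x(\gamma)=\arg\min_x\ f(x)+\gamma\|x\|_1 .
\]
A pattern occurs \emph{strictly} at $\gamma$ if $|\partial_jf(x(\gamma))|<\gamma$ at every zero coordinate. It then persists on an open interval.

Put $T(x)=x-\nabla f(x)$ and $u(\gamma)=T(x(\gamma))$. Optimality means that, coordinatewise,
\begin{equation}\label{eq:soft}
x=\soft_\gamma(u):=(u-\gamma)_+-(-u-\gamma)_+ .
\end{equation}
The Lasso is the case of quadratic $f$. There, each pattern occupies an interval on which $x$ is affine. The number of linear pieces therefore lies between the number of strictly occurring masks and the number of patterns.

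\section{Path Complexity Analysis}\label{sec:main}
\subsection{Complexity Theorems}
We first relate the two formulations.

\begin{theorem}\label{th:red}
(a) Under Assumption~\ref{as:sc}, take $f=(1+\delta)G/\bar\lambda$. Then $w(\gamma_2)=x((1+\delta)\gamma_2/\bar\lambda)$, and $T$ is $\delta$-Lipschitz.

(b) Let $f$ have condition number $\kappa_0<\kappa$, and fix finitely many strict occurrences of patterns on its path. For every $\gamma_1\ge0$ there is a loss, common to all clients, for which $w(\gamma_2)$ shows these patterns in the same order. This loss is $\mu$-strongly convex and $L$-smooth with $L=\bar\lambda/(\kappa/\kappa_0-1)$. It is quadratic if $f$ is.
\end{theorem}

\begin{proof}
We use two standard facts~\cite{beck}. Conjugation exchanges $a$-strong convexity and $1/a$-smoothness, and taking the envelope adds $\|\cdot\|^2/(2\bar\lambda)$ to the conjugate.

(a) These facts show that $G$ is $\bar\lambda$-smooth and $\bar\lambda/\kappa$-strongly convex. The curvature of $f$ thus lies in $[1-\delta,1+\delta]$, so $T$ is $\delta$-Lipschitz.

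(b) Scale $f$ to have strong convexity constant $\bar\lambda/\kappa$. Then $f^*-\|\cdot\|^2/(2\bar\lambda)$ has curvature in $[1/L,1/\mu]$. Its conjugate $\ell$ has the stated properties and has envelope $f$, which settles $\gamma_1=0$.

For $\gamma_1>0$, use the loss $h^2\ell(\cdot/h)$, which has the same curvature bounds. Rescaling the variables by $h$ gives the loss $\ell$ with weights $\gamma_1/h$ and $\gamma_2/h$. The client penalty then changes $\nabla G$ by at most $\gamma_1\sqrt d/h$, uniformly. Finitely many strict patterns survive this change when $h$ is large.
\end{proof}

\begin{theorem}[Least-squares losses]\label{th:ls}
Let Assumption~\ref{as:ls} hold, with $N$ and $J$ arbitrary, and let $P$ be the number of patterns.

(a) For every $\gamma_1\ge0$,
\[
\log P\le\delta^2d+C\log d\,\log(\kappa dL/\mu).
\]

(b) If $\gamma_1=0$, then regardless of $L$,
\[
\log P\le\delta^2d+C\log d+C\log(\kappa n)\log(n+\log d).
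\]

(c) For every $\gamma_1\ge0$ and every integer $1\le m<\delta^2d$, some least-squares instance has at least $2^m$ masks. If $m\le\delta^2d-1$, it can be chosen with $L/\mu\le\kappa d$.

The upper bound in (b) and the lower bound $2^m$ also hold for the number of linear pieces of the Lasso with Gram condition number at most $\kappa$.
\end{theorem}

\begin{theorem}[General losses]\label{th:gen}
Let $\mathcal V=\sum_{0\le i<\delta^2d}\binom di$ and $\gamma_1\ge0$.

(a) Under Assumption~\ref{as:sc}, there are at most $(d+1)\mathcal V$ masks.

(b) Let $1\le t_1\le\dots\le t_m\le d$, and let $S_i\subseteq[t_i]$ satisfy $t_i-|S_i|<\delta^2t_i$. Some instance with smooth losses satisfying Assumption~\ref{as:sc} visits $S_1,\dots,S_m$ in this order as $\gamma_2$ decreases.

Hence the largest number of masks lies in $[\mathcal V,(d+1)\mathcal V]$. For fixed $\delta^2d=c>0$ and $d\to\infty$, it is $\Theta(d^{\lceil c\rceil})$.
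\end{theorem}

\begin{theorem}[Personalized models]\label{th:pers}
For all $\mu,\bar\lambda,\gamma_1>0$, some instance with identical $\mu$-strongly convex quadratic losses has at least $2^{d-1}$ different supports of $\theta_{i,j}(w(\gamma_2))$. The condition number of the loss can be arbitrarily close to one.
\end{theorem}

\subsection{Some Important Lemmas}
In this subsection $T$ is $\delta$-Lipschitz. Define $2d$ \emph{margins}
\[
y_{j,\pm}(\gamma)=\pm u_j(\gamma)-\gamma .
\]
By~\eqref{eq:soft}, the set of positive margins determines the pattern. For an interval $I\subseteq[0,\infty)$, let $Z(I)$ be the set of margins that vanish somewhere in $I$. The other margins keep their signs by continuity, so $I$ carries at most $2^{|Z(I)|}$ patterns. Our aim is to cover the path by few points and few intervals with $|Z(I)|\le k$.

\begin{lemma}[Two points of the path]\label{lem:two}
The path $x$ is $\kappa\sqrt d$-Lipschitz, and every margin is $\Lambda$-Lipschitz with $\Lambda=2\kappa\sqrt n$. For $0\le\gamma'<\gamma$:

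(a) fewer than $\delta^2d$ coordinates are nonzero in $x(\gamma)$ and zero in $x(\gamma')$;

(b) at most $k$ margins $y_e$ satisfy
\[
|y_e(\gamma)|+|y_e(\gamma')|\le(\gamma-\gamma')/(2n).
\]
\end{lemma}

Part (b) forces short intervals with many vanishing margins to cluster. Let $q(z,z')$ be the largest number of $(z'+1)$-subsets of a $z$-set whose pairwise intersections have size at most $k$.

\begin{lemma}[Few centers]\label{lem:centers}
Let $I$ be compact, and let $z,z'$ be integers with $k\le z'<|Z(I)|\le z$. There is a nonempty set $\Gamma\subseteq I$ of at most $q(z,z')$ points such that every compact interval $I'\subseteq I$ with $|Z(I')|>z'$ satisfies $\dist(\Gamma,I')\le4n\Lambda|I'|$.
\end{lemma}

Infinitely many scales remain around each center. This is where least squares differs from general losses. For a base point $x_0$ and $r>0$, let
\[
D_r(h)=\big(T(x_0+rh)-T(x_0)\big)/r .
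\]
We say that $T$ has \emph{radial variation at most $B$} if, for every $x_0$, some nonincreasing $V:(0,\infty)\to[0,B]$ satisfies
\[
\|D_r(h)-D_{r'}(h)\|\le V(r)-V(r')
\]
whenever $r<r'$ and $\|h\|\le\kappa\sqrt d$. An affine map has $B=0$. The property is preserved by averaging, which removes the dependence on the number of clients.

\begin{lemma}[Bounded radial variation]\label{lem:radial}
Under Assumption~\ref{as:ls}, the map $T$ of Theorem~\ref{th:red}(a) has radial variation at most $4\kappa d^{3/2}L/\mu$.
\end{lemma}

\begin{lemma}[Few scales]\label{lem:scales}
Let $T$ have radial variation at most $B$. Let $I$ be compact, $|Z(I)|\le z$ and $\gamma_0\in I$. Then $I\setminus\{\gamma_0\}$ is a union of at most $2+16\kappa n(2\Lambda z+B)$ intervals $I'$, each with $|Z(I')|\le k$ or $|I'|\le\dist(\gamma_0,I')$.
\end{lemma}

The last lemma supplies the least-squares examples.

\begin{lemma}[Folding near the identity]\label{lem:fold}
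For all $m\ge1$ and $\zeta>0$, there are a symmetric $m\times m$ matrix $M$ and vectors $a,b$ with $\|M-I\|,\|a\|,\|b\|\le\zeta$ and the following property. For every $S\subseteq[m]$ there are $t\in(-1,1)$ and vectors $z$ and $v=Mz-a-tb$, of norm at most $\zeta$, such that
\[
z_j>0=v_j\quad(j\in S),\qquad z_j=0<v_j\quad(j\notin S).
\]
Moreover, $t>0$ if $1\in S$, and $t<0$ otherwise.
\end{lemma}

\section{Consequences}\label{sec:cons}
\subsection{Comparison of the Growth Rates}
Fix $\kappa>1$. By Theorem~\ref{th:ls}, the largest number $P^*(d,\kappa)$ of Lasso pieces satisfies
\[
\lim_{d\to\infty}\frac{\log P^*(d,\kappa)}d=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .
\]
The same limit holds for the masks of least-squares \texttt{sFedHP}, under any cap on $L/\mu$ between $\kappa d$ and $2^{o(d/\log d)}$. For general losses, Theorem~\ref{th:gen} gives the binary entropy of $\min\{\delta^2,1/2\}$, which is strictly larger. Some values of the two limits follow.

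\begin{center}
\begin{tabular}{lccccc}
\toprule
$\kappa$ & $1.5$ & $2$ & $3$ & $3+2\sqrt2$ & $9$\\
\midrule
Least squares & $0.040$ & $0.111$ & $0.250$ & $0.5$ & $0.64$\\
General & $0.242$ & $0.503$ & $0.811$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{th:ls}(b) also shows that any design attaining the bound $(3^d+1)/2$ of~\cite{my} has $\log\kappa=\Omega(d/\log d)$.

\subsection{Effect of Hyperparameters}
\textbf{Effects of $\lambda_1,\lambda_2$:} We have $\delta=\bar\lambda/(\bar\lambda+2\mu)$. The masks shrink monotonically with $\gamma_2$ on all instances if and only if $\delta^2d\le1$, that is, $\bar\lambda\le2\mu/(\sqrt d-1)$. Sufficiency is Lemma~\ref{lem:two}(a). Necessity follows from the example of Theorem~\ref{th:ls}(c) with $m=1$. For least squares with $\gamma_1=0$, Theorem~\ref{th:ls}(b) and (c) show that the worst case is polynomial exactly when $\bar\lambda/\mu=O(\sqrt{\log d/d})$.

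\begin{remark}[Effects of smoothing]\label{rem:smooth}
The penalty in~\cite{sfedhp} is $\rho\sum_j\log\cosh(w_j/\rho)$. It does not in general produce exact zeros, so a mask must be read as $\{j:|w_j|>\vartheta\}$. The minimizers converge to ours as $\rho\to0$. Each of our examples therefore keeps its listed masks for small $\vartheta$ and then sufficiently small $\rho$. We do not claim the upper bounds of Theorem~\ref{th:ls} for $\rho>0$.
\end{remark}

\section{Conclusion}\label{sec:end}
For strongly convex losses and exact $\ell_1$ penalties, we found the exponential growth rate of the number of global masks at every fixed condition number. The conditioning supplied by personalization lowers this rate as $\kappa$ approaches one, but never makes it zero. For the Lasso at fixed $\kappa$, our bounds differ by a factor $2^{O(\log^2d)}$. Closing this gap, and finding the exact rate when $\gamma_1$ and $\gamma_2$ vary together, remain open.

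\appendix[Proof of the Results]

\subsection*{Proof of Lemma~\ref{lem:two}}
Let $\dot x=(x(\gamma)-x(\gamma'))/(\gamma-\gamma')$, and define $\dot u$ likewise. Then $\|\dot u\|\le\delta\|\dot x\|$, and $|\dot x_j|\le|\dot u_j|+1$ by~\eqref{eq:soft}. Hence $\|\dot x\|\le\sqrt d/(1-\delta)\le\kappa\sqrt d$. The margins have Lipschitz constant at most $1+\kappa\delta\sqrt d\le\Lambda$.

The numbers $E_j=\delta^2\dot x_j^2-\dot u_j^2$ have a nonnegative sum, and
\[
E_j\le\max_{s\ge0}\{\delta^2(1+s)^2-s^2\}=\frac{\delta^2}{1-\delta^2}.
\]
Suppose that $\nu\ge1$ coordinates satisfy $E_j\le-\alpha$, where $0<\alpha\le1$. Then $\nu\alpha(1-\delta^2)\le(d-\nu)\delta^2$, and so
\begin{equation}\label{eq:count}
\nu\alpha\le\delta^2d .
\end{equation}
The inequality is strict if these coordinates have $E_j<-\alpha$.

(a) Suppose $x_j(\gamma)>0=x_j(\gamma')$; the negative case is symmetric. The quantity $u_j-x_j$ equals $\gamma$ at $\gamma$ and is at most $\gamma'$ at $\gamma'$. Thus $\dot u_j\ge1+\dot x_j$ with $\dot x_j>0$, and $E_j<-1$. Apply~\eqref{eq:count} with $\alpha=1$.

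(b) Put $\varepsilon=1/(2n)$. By~\eqref{eq:soft}, $|x_j|\le|y_{j,\pm}|$ for either sign. If $y_{j,\pm}$ satisfies the hypothesis, then $|\dot x_j|\le\varepsilon$ and $|\pm\dot u_j-1|\le\varepsilon$. Only one sign can qualify for each $j$, and $E_j\le\varepsilon^2-(1-\varepsilon)^2=-(1-1/n)$. By~\eqref{eq:count}, the number of qualifying margins is at most $\delta^2d\cdot n/(n-1)<\delta^2d+1$, hence at most $k$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:centers}}
For each $(z'+1)$-subset $E\subseteq Z(I)$, choose a shortest compact interval $I_E\subseteq I$ with $E\subseteq Z(I_E)$. It exists because the zero sets in $I$ are compact, and it may be a single point. Process the sets $E$ in nondecreasing order of $|I_E|$. Keep $E$ if it shares at most $k$ elements with each set kept earlier. At most $q(z,z')$ sets are kept. Let $\Gamma$ consist of the left endpoints of their intervals.

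Suppose $|Z(I')|>z'$, and choose $E\subseteq Z(I')$ of size $z'+1>k$. Some kept set $E'$, possibly $E$ itself, satisfies $|E\cap E'|>k$ and $|I_{E'}|\le|I_E|\le|I'|$. Let $\gamma'$ be the left endpoint of $I_{E'}$, and let $\gamma\in I'$. Every $e\in E\cap E'$ has
\[
|y_e(\gamma)|+|y_e(\gamma')|\le2\Lambda|I'|.
\]
Lemma~\ref{lem:two}(b) now forces $|\gamma-\gamma'|\le4n\Lambda|I'|$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:radial}}
Let $\psi(a,c)=(a+c)_+-a_+$. As a function of $a$, it is $1$-Lipschitz, and it is constant on $[|c|,\infty)$ and on $(-\infty,-|c|]$. Therefore, for $r<r'$ and $R\ge|c|$,
\begin{multline}\label{eq:psi}
|\psi(a/r,c)-\psi(a/r',c)|\\
\le\min\{|a|/r,R\}-\min\{|a|/r',R\}.
\end{multline}

Consider a client with loss $\frac12\theta^\top Q\theta-b^\top\theta$. Its personalized model is $1$-Lipschitz in $w$, being a proximal map. It satisfies $\theta=\soft_\tau(v)$, where
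\[
v=\frac{(LI-Q)\theta+b+\bar\lambda w}{L+\bar\lambda},\qquad \tau=\frac{\gamma_1}{L+\bar\lambda}.
\]
Fix $x_0$ and $\|h\|\le R:=\kappa\sqrt d$. Put $\theta_r=(\theta(x_0+rh)-\theta(x_0))/r$, and define $v_r$ likewise. Then $v_r=((LI-Q)\theta_r+\bar\lambda h)/(L+\bar\lambda)$, so
\[
\|v_r\|\le R,\qquad\|v_r-v_{r'}\|\le(1-\mu/L)\|\theta_r-\theta_{r'}\|.
\]
Also $\theta_r=\Psi_r(v_r)$, where the map
\[
\Psi_r(c)=\big(\soft_\tau(v(x_0)+rc)-\soft_\tau(v(x_0))\big)/r
\]
is $1$-Lipschitz. Its $j$th coordinate is $\psi(a_{j,+}/r,c_j)-\psi(a_{j,-}/r,-c_j)$, with $a_{j,\pm}=\pm v_j(x_0)-\tau$.

Let $W(r)=\sum_{j,\pm}\min\{|a_{j,\pm}|/r,R\}$. This function is nonincreasing, is at most $2dR$, and does not depend on $h$. By~\eqref{eq:psi},
\[
\|\theta_r-\theta_{r'}\|\le\|v_r-v_{r'}\|+W(r)-W(r').
\]
It follows that $\|\theta_r-\theta_{r'}\|\le(L/\mu)(W(r)-W(r'))$.

Finally, $\nabla G_{i,j}(w)=\bar\lambda(w-\theta_{i,j}(w))$ gives
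\[
T(w)=-\delta w+\frac{1+\delta}{NJ}\sum_{i,j}\theta_{i,j}(w).
\]
Take $V$ to be $2L/\mu$ times the average of the clients' functions $W$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:scales}}
Fix a direction $\omega\in\{-1,1\}$, and consider those $r>0$ for which $\gamma_r=\gamma_0+\omega r$ lies in $I$. Write
\[
p_r=\frac{x(\gamma_r)-x(\gamma_0)}r,\qquad s_r=\frac{u(\gamma_r)-u(\gamma_0)}r .
\]
With base point $x_0=x(\gamma_0)$, we have $s_r=D_r(p_r)$ and $p_r=\Psi_r(s_r)$, where now
\[
\Psi_r(s)=\big(\soft_{\gamma_r}(u(\gamma_0)+rs)-x_0\big)/r .
\]
The map $D_r$ is $\delta$-Lipschitz and $\Psi_r$ is $1$-Lipschitz. With $a_e=y_e(\gamma_0)$, the $j$th coordinate of $\Psi_r(s)$ is
\[
\psi(a_{j,+}/r,\,s_j-\omega)-\psi(a_{j,-}/r,\,-s_j-\omega).
\]

\emph{Step 1: the slopes $s_r$ have bounded variation.} Let $r<r'$, and compare $\Psi_r(s_{r'})$ with $\Psi_{r'}(s_{r'})$ term by term. For margin $e$, the second argument of $\psi$ is $c=(y_e(\gamma_{r'})-a_e)/r'$, so $|c|\le\Lambda$. If $e\notin Z(I)$, then $a_e$, $a_e+rc$ and $a_e+r'c$ have the same sign, and the two terms agree. For $e\in Z(I)$ we use~\eqref{eq:psi}. Setting
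\[
W(r)=\sum_{e\in Z(I)}\min\{|a_e|/r,2\Lambda\},
\]
and using $\|p_{r'}\|\le\kappa\sqrt d$, we obtain
\begin{align*}
\|p_r-p_{r'}\|&\le\|s_r-s_{r'}\|+W(r)-W(r'),\\
\|s_r-s_{r'}\|&\le\delta\|p_r-p_{r'}\|+V(r)-V(r').
\end{align*}
The function $\Phi=V+W$ is nonincreasing, with values in $[0,2\Lambda z+B]$. Since $1/(1-\delta)\le\kappa$,
\begin{equation}\label{eq:bv}
\|s_r-s_{r'}\|\le\kappa\big(\Phi(r)-\Phi(r')\big).
\end{equation}

\emph{Step 2: the partition.} Let $\eta=1/(8\kappa n)$, and partition the range of $r$ into the level sets of $\lfloor\Phi/\eta\rfloor$. These are intervals, and there are at most $1+(2\Lambda z+B)/\eta$ of them in each direction. Let $U$ be one of them and $I'=\gamma_0+\omega U$. If $U$ contains no pair $r_1,2r_1$, then $|I'|\le\dist(\gamma_0,I')$.

Otherwise fix such a pair and put $r_*=2r_1$. Let $y_e$ vanish at $\gamma_{r_e}$ for some $r_e\in U$. Then $|a_e|/r_e\le\Lambda$. Each summand of $W$ varies by at most $\eta$ on $U$. The truncation at $2\Lambda$ is therefore inactive for $e$ throughout $U$, and $a_e/r$ varies by at most $\eta$ there. Comparing $r_1$ with $r_*$ gives $|a_e|/r_*\le\eta$.

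For $e=(j,\pm)$ we have
\[
y_e(\gamma_r)/r=a_e/r\pm(s_r)_j-\omega .
\]
This expression vanishes at $r_e$, and by~\eqref{eq:bv} it varies by at most $(1+\kappa)\eta$ on $U$. Hence
\[
|y_e(\gamma_0)|+|y_e(\gamma_{r_*})|\le(2+\kappa)\eta r_*\le r_*/(2n).
\]
This holds for every $e\in Z(I')$ with the same $r_*$. Lemma~\ref{lem:two}(b) gives $|Z(I')|\le k$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:fold}}
Let $s_1=t$ and $s_{i+1}=2|s_i|-1$. Every strict sign sequence of $(s_1,\dots,s_m)$ occurs for some $t\in(-1,1)$: choose $s_m=\pm1/2$ and go backwards by $s_i=\pm(1+s_{i+1})/2$.

Put $z_i=(s_i)_+$. Since $s_{i+1}=4z_i-2s_i-1$, we have $s=a_0+tb_0+Az$ for fixed vectors $a_0,b_0$ and a fixed strictly lower triangular matrix $A$. For each $S$, fix $t$ such that $s$ is positive on $S$ and negative elsewhere. Then $z$ and
\[
v=z-s=(I-A)z-a_0-tb_0
\]
have the required signs.

Every principal submatrix of $I-A$ is invertible. So if $M'$ is close to $I-A$, solving the linear equations on $S$ gives nearby vectors $z'$ and $v'=M'z'-a_0-tb_0$ with the same signs.

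Let $E=\operatorname{diag}(\xi,\xi^2,\dots,\xi^m)$ and
\[
M=I-EAE^{-1}-(EAE^{-1})^\top .
\]
As $\xi\downarrow0$, we have $M\to I$ and
\[
M':=E^{-1}ME=I-A-E^{-2}A^\top E^2\to I-A .
\]
For small $\xi$, the vectors $Ea_0$, $Eb_0$, $Ez'$ and $Ev'$ meet all the requirements. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:ls}}
\emph{Upper bounds.} Let $T$ be $\delta$-Lipschitz with radial variation at most $B$. Let $P(z)$ be the larger of $2^k$ and the maximum number of patterns on a compact interval with $|Z(I)|\le z$. Then $P(k)=2^k$. Also $P\le P(2d)$, since $x(\gamma)=0$ for large $\gamma$. We claim that, for $k\le z'<z$,
\begin{equation}\label{eq:rec}
P(z)\le C\,q(z,z')\,z\,(1+B)\kappa^3n^3\,P(z').
\end{equation}

It suffices to consider $I$ with $z'<|Z(I)|\le z$. Take $\Gamma$ from Lemma~\ref{lem:centers}. For each $\gamma_0\in\Gamma$, apply Lemma~\ref{lem:scales} to the compact interval of points of $I$ for which $\gamma_0$ is a nearest center.

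The center carries one pattern, and a piece with $|Z(I')|\le k$ carries at most $2^k$. Any other piece has $|I'|\le\dist(\Gamma,I')$, and this distance is positive. Split its closure into $\lceil4n\Lambda\rceil+1$ equal compact intervals. By Lemma~\ref{lem:centers}, each has at most $z'$ vanishing margins, and so at most $P(z')$ patterns. Multiplying these counts and using $\Lambda=2\kappa\sqrt n$ proves~\eqref{eq:rec}.

We iterate~\eqref{eq:rec} from $z=2d$ in two stages. While $z>2k$, take $z'=\lfloor\sqrt{zk}\rfloor$. Here we use Johnson's counting argument~\cite{johnson}. For $q$ sets of size $r=z'+1$ with pairwise intersections at most $k$, the Cauchy--Schwarz inequality gives $(qr)^2\le z(qr+q^2k)$. Since $r^2-zk\ge1$, it follows that $q(z,z')\le z^2$.

After $i$ steps, $z\le k(2d)^{2^{-i}}$. This stage therefore has $i_0\le\lceil\log\log(2d)\rceil$ steps. The product of its factors $q(z,z')z$ is at most $(2d)^6k^{3i_0}$.

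Once $z\le2k$, take $z'=\lfloor(z+k)/2\rfloor$. Two sets of size $z'+1$ then share more than $k$ elements, so $q(z,z')=1$. The excess $z-k$ is at least halved at each step, and it reaches zero within $1+\log k$ steps. Since $k\le n$, the two stages give
\[
P\le2^k(2d)^6\big(C(1+B)\kappa^3n^6\big)^{2+\log k+\log\log(2d)} .
\]

Part (a) follows from Theorem~\ref{th:red}(a) and Lemma~\ref{lem:radial}. If $\gamma_1=0$, then $T$ is affine and $B=0$, which gives (b). The same applies to the Lasso after scaling its Gram matrix to have spectrum in $[1-\delta,1+\delta]$.

\emph{Lower bound.} Write $x=(x_D,x_F)\in\mathbb R^{d-m}\times\mathbb R^m$, and let $\beta=d/(d-m)$. Take $M,a,b$ from Lemma~\ref{lem:fold}, put $c=\one+\beta b$, and define
\begin{align*}
f(x)={}&\frac12\Big\|x_D+\frac{c^\top x_F}{d-m}\one\Big\|^2+\frac\beta2x_F^\top Mx_F\\
&-4\,\one^\top x_D-\big(4c+\beta(a-2b)\big)^\top x_F .
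\end{align*}
Given $S\subseteq[m]$, take $t,z,v$ from the lemma and set
\[
\gamma=2+t,\quad x_F=z,\quad x_D=\Big(4-\gamma-\frac{c^\top z}{d-m}\Big)\one .
\]
Direct substitution gives $\nabla_Df=-\gamma\one$ and $\nabla_Ff=-\gamma\one+\beta v$. For small $\zeta$ we have $x_D>0$ and $\beta v_j<2\gamma$. Hence $x=x(\gamma)$, and the mask $D\cup S$ occurs strictly. This yields $2^m$ masks. For $m=1$, the larger mask occurs at the larger penalty.

It remains to compute the condition number. Let $\tau=\sqrt{m/(d-m)}$, so that $\beta=1+\tau^2$. As $\zeta\to0$, the Hessian tends to a matrix that acts as
\[
\begin{pmatrix}1&\tau\\ \tau&\tau^2+\beta\end{pmatrix}
\]
on the two normalized block-constant vectors. This block has trace $2\beta$ and determinant $\beta$. Its eigenvalues are $\beta(1\pm\delta_0)$, where $\delta_0=\sqrt{m/d}$. All remaining eigenvalues equal $\beta$ or $1=\beta(1-\delta_0^2)$, and lie between these two.

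The condition number $\kappa_0$ thus tends to $(1+\delta_0)/(1-\delta_0)<\kappa$. Every positive definite quadratic is a Lasso loss up to a constant, and Theorem~\ref{th:red}(b) gives the federated instance.

If $m\le\delta^2d-1$, then $\delta-\delta_0>1/(2d)$. The derivative of $\ln\frac{1+s}{1-s}$ is at least $2$, so $\ln(\kappa/\kappa_0)>1/d$ for small $\zeta$. Theorem~\ref{th:red}(b) then gives $L<\bar\lambda d<\mu\kappa d$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:gen}}
(a) By Lemma~\ref{lem:two}(a), two distinct masks of the same size $r$ share between $r-k+1$ and $r-1$ elements. The Frankl--Wilson theorem~\cite{fw} states that a family of subsets of $[d]$ whose distinct members have at most $s$ different intersection sizes has at most $\sum_{i\le s}\binom di$ members. With $s=k-1$, each of the $d+1$ sizes contributes at most $\mathcal V$ masks.

(b) We use the interpolation theorem of~\cite{thg} in the following form. Let $0<\delta_0<1$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a function with curvature in $[1-\delta_0,1+\delta_0]$ if, for all $i,l$,
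\begin{multline}\label{eq:interp}
4\delta_0\big|f_i-f_l-\tfrac12\langle g_i+g_l,x_i-x_l\rangle\big|\\
\le\delta_0^2\|x_i-x_l\|^2-\|g_i-g_l-x_i+x_l\|^2 .
\end{multline}
By the hypothesis, we can choose $\delta_0<\delta$ and $\eta>0$ such that, for all $i$,
\[
\alpha_i:=\frac{\delta_0^2|S_i|}{1-\delta_0^2}-(1+\eta)^2(t_i-|S_i|)>0 .
\]
For large $R$, put $\Delta_i=R^{2i}$ and $e_j=R^{2i(j)-1}$. Here $i(j)$ is the first $i$ with $t_i\ge j$, or $m+1$ if there is none. Define $x_i=\Delta_i\one_{S_i}/(1-\delta_0^2)$,
\[
(g_i)_j=\begin{cases}\Delta_i-e_j,&j\in S_i,\\(1+\eta)\Delta_i-e_j,&j\in[t_i]\setminus S_i,\\0,&j>t_i,\end{cases}
\]
and $f_i=\frac12\langle g_i,x_i\rangle$. For $l<i$, divide~\eqref{eq:interp} by $\Delta_i^2$ and let $R\to\infty$. The left side tends to $0$, and the right side tends to $\alpha_i$. An interpolant $\tilde f$ therefore exists for large $R$.

Let $\gamma_0=R^{2m+2}$ and $f(x)=\tilde f(x)-\langle\gamma_0\one-e,x\rangle$. At $x_i$, the partial derivatives of $f$ equal $-(\gamma_0-\Delta_i)$ on $S_i$. Elsewhere they are strictly smaller in absolute value, because $\eta>0$ and $e_j>\Delta_i$ for $j>t_i$. So $S_i$ occurs strictly at $\gamma=\gamma_0-\Delta_i$, and Theorem~\ref{th:red}(b) applies.

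Taking every $t_i=d$ gives $\mathcal V$ masks. Now fix $\delta^2d=c$. For each $t$ with $(k-1)d/c<t\le d$, use all subsets of $[t]$ that contain $t$ and omit exactly $k-1$ elements. These sets are distinct. Since $k-1<c$, their number is $\sum_t\binom{t-1}{k-1}=\Omega(d^k)$, which matches (a). \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:pers}}
Write $\theta=(\theta_0,\theta_F)\in\mathbb R\times\mathbb R^{d-1}$, and apply Lemma~\ref{lem:fold} with $m=d-1$. Put $\beta=2\mu+\bar\lambda$, $c=\beta b$ and $K=4+6\mu/\bar\lambda$. Give every client the loss
\begin{align*}
\ell(\theta)={}&\mu(\theta_0+c^\top\theta_F)^2+\tfrac12\theta_F^\top(\beta M-\bar\lambda I)\theta_F\\
&-(\gamma_1+K)\theta_0-\big(\gamma_1\one+(K-2)c+\beta a\big)^\top\theta_F .
\end{align*}
Its Hessian tends to $2\mu I$ as $\zeta\to0$. Given $S$, take $t,z,v$ from the lemma and set $\gamma_2=2+t$,
\[
\theta=\Big(\frac{K-\gamma_2}{2\mu}-c^\top z,\ z\Big),\qquad w=\Big(\theta_0-\frac{\gamma_2}{\bar\lambda},\ 0\Big).
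\]
For small $\zeta$, both $\theta_0$ and $w_0$ are positive. Substitution gives
\begin{align*}
\nabla\ell(\theta)+\bar\lambda(\theta-w)&=(-\gamma_1,\ -\gamma_1\one+\beta v),\\
\bar\lambda(w-\theta)&=(-\gamma_2,\ -\bar\lambda z).
\end{align*}
Once $\beta\zeta<2\gamma_1$ and $\bar\lambda\zeta<1$, these are the optimality conditions for $\theta$ and $w$. The personalized support is $\{0\}\cup S$, and all $2^{d-1}$ choices of $S$ occur. \hfill$\square$

\end{document}
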